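\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\ob}{\overline{\beta}}
\newcommand{\ub}{\underline{\beta}}
\newcommand{\og}{\overline{\gamma}}
\newcommand{\ug}{\underline{\gamma}}
\newcommand{\oT}{\overline{T}}
\newcommand{\uT}{\underline{T}}
\newcommand{\oU}{\overline{U}}
\newcommand{\uU}{\underline{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title{The worst-case eradication time for the SIR model\\ with unknown time-dependent rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how to vaccinate so as to eradicate an SIR epidemic in the least guaranteed time, when the transmission and recovery rates vary in time and only positive upper and lower bounds for them are known in advance. This is a differential game whose payoff is the last time at which the infectious population exceeds a threshold. For every threshold and all initial data above it, the upper and lower definitions of this time give the same continuous value.

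When the recovery rate is a known constant, we solve the game for arbitrary bounds on the transmission rate. It is optimal to wait until the state enters an explicitly described set and then to vaccinate at the maximal rate. A worst transmission rate jumps at most once, from its lowest to its highest value.

An unknown recovery rate can destroy this structure. Suppose that the transmission rate is a known constant, the lower bound of the recovery rate exceeds the maximal vaccination rate, and the upper bound is large enough. Then there is an open set of initial data for which no bang-bang strategy is optimal.
\end{abstract}

\section{Introduction}
This paper concerns the controlled Susceptible-Infectious-Recovered (SIR) model
\begin{equation}\label{eq:sir}
\begin{cases}
\dot S=-\beta(t)SI-\alpha(t)S,\\
\dot I=\beta(t)SI-\gamma(t)I,
\end{cases}
\end{equation}
with a vaccination control $\alpha(t)\in[0,1]$, a transmission rate $\beta(t)\in[\ub,\ob]$ and a recovery rate $\gamma(t)\in[\ug,\og]$. The epidemic is eradicated once $I$ has fallen below a threshold $\mu>0$ for good. Jang and Kim \cite{JK} studied the minimum eradication time when the functions $\beta$ and $\gamma$ are prescribed for all future times. In practice these functions are not known when vaccination has to be decided. We therefore keep only their bounds. We ask for the least eradication time that can be guaranteed without a forecast, and for a strategy that guarantees it.

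This question cannot be answered by planning for the highest transmission rate and the lowest recovery rate. A fast epidemic exhausts the susceptible population and may end early. A slow one preserves that population, and it can return after a long stay below the threshold. The worst rates therefore vary in time and depend on the vaccination.

\subsection{Literature review}
The SIR model goes back to Kermack and McKendrick \cite{KM}. For constant rates, Bolzoni, Bonacini, Soresina and Groppi \cite{BBSG} proved that a time-optimal vaccination is bang-bang with at most one switch, from $0$ to $1$. They also showed that the switch precedes the peak of $I$, and that there is no waiting if $\gamma<1$. Hynd, Ikpe and Pendleton \cite{HIP} characterized the minimum time as a viscosity solution, proved that it is locally semiconcave, and represented it as a minimum over the switching time. See \cite{KKK} for computations. Park, Jang and Kim \cite{PJK} recently extended the single switch theorem to known rates depending on $(S,I)$, under two monotonicity assumptions.

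For prescribed time-dependent rates, Jang and Kim \cite{JK} observed that oscillations of $I$ give rise to two different eradication times. They studied the equality of the two value functions for thresholds that are small compared with $I(0)$, and semiconcavity for rates that soon become constant. Our setting and our two definitions of eradication come from their paper.

Uncertain epidemic parameters have been treated for other objectives, such as hard caps on infections \cite{ELS}, guaranteed bounds in compartmental models \cite{BBCDG} and economic welfare \cite{BBY}. We are not aware of earlier work on the minimax eradication time for \eqref{eq:sir}.

We use the strategies of Elliott and Kalton \cite{EK}, and stepwise constructions in the spirit of Krasovskii and Subbotin \cite{KS}. The sign analysis in Proposition \ref{prop:worst} adapts that of \cite{BBSG,HIP,PJK} to the player who chooses the rates. The singular arc of Theorem \ref{thm:gamma} is of the type that Isaacs \cite{Isaacs} called equivocal.

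\subsection{Notations}
Fix $\mu>0$, $0<\ub\le\ob$ and $0<\ug\le\og$. Put
\[
\cR:=[\ub,\ob]\times[\ug,\og],\qquad a:=\ug/\ob,\qquad b:=\og/\ub,\qquad \cD:=(0,\infty)\times(\mu,\infty).
\]
Let $\cA$ be the set of measurable controls $\alpha:[0,\infty)\to[0,1]$, and let $\cN$ be the set of measurable \emph{scenarios} $\nu=(\beta,\gamma):[0,\infty)\to\cR$. Functions that agree a.e.\ are identified, and both sets carry the weak$^*$ topology. We write $z(t)=(S(t),I(t))$ for the solution of \eqref{eq:sir} starting at $z=(x,y)\in(0,\infty)^2$. With $\sup\emptyset=0$, the two eradication times of \cite{JK} are
\[
\oT(z,\alpha,\nu):=\sup\{t\ge0:I(t)\ge\mu\},\qquad \uT(z,\alpha,\nu):=\sup\{t\ge0:I(t)>\mu\}.
\]

A \emph{strategy} is a map $A:\cN\to\cA$ that does not anticipate: if $\nu=\nu'$ a.e.\ on $[0,t]$, then $A[\nu]=A[\nu']$ a.e.\ on $[0,t]$. For $z\in\cD$, we define
\[
\oU(z):=\inf_A\sup_{\nu\in\cN}\oT(z,A[\nu],\nu),\qquad \uU(z):=\inf_A\sup_{\nu\in\cN}\uT(z,A[\nu],\nu).
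\]
A strategy is \emph{optimal} at $z$ if it attains the second infimum. The explicit optimal strategies in Theorems \ref{thm:general} and \ref{thm:beta} attain the first one as well. A strategy is \emph{bang-bang} if $A[\nu]\in\{0,1\}$ a.e.\ for every $\nu$. The time guaranteed by full vaccination is
\[
W(z):=\sup_{\nu\in\cN}\oT(z,1,\nu),
\]
so that $\uU\le\oU\le W$. Finally, $\Phi_t$ denotes the flow of \eqref{eq:sir} with $\alpha\equiv0$ and $\nu\equiv(\ub,\og)$.

\subsection{Main results}
The first result holds for all bounds. It shows that the ambiguity of the eradication time disappears in the worst case, with no smallness assumption on $\mu$.

\begin{thm}\label{thm:general}
\begin{enumerate}
\item[(i)] For every $\mu>0$, we have $\oU=\uU$ on $\cD$. The function $U:=\oU=\uU$ is continuous, and an optimal strategy exists at every point of $\cD$.
\item[(ii)] Let $z=(x,y)\in\cD$. If $x\le b$ or $\ug\le1$, then $U(z)=W(z)$, so that $\alpha\equiv1$ is optimal.
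\item[(iii)] If $\ug>1$, then for every sufficiently small $\mu$ there is $z\in\cD$ with $U(z)<W(z)$.
\end{enumerate}
\end{thm}

Our main result solves the game when only the transmission rate is unknown.

\begin{thm}\label{thm:beta}
Suppose that $\ug=\og$, and let $\ub\le\ob$ and $\mu$ be arbitrary. Then $W\in C^{1,1}_{\rm loc}(\cD)$, $U$ is locally semiconcave in $\cD$, and the following hold for every $z\in\cD$.
\begin{enumerate}
\item[(i)] We have
\begin{equation}\label{eq:formula}
U(z)=\min_\tau\{\tau+W(\Phi_\tau z)\},
\end{equation}
where the minimum is over $\tau=0$ and those $\tau>0$ with $\Phi_\tau z\in\cD$ and $\partial_xW(\Phi_\tau z)=0$.
\item[(ii)] It is optimal to use $\alpha=0$ until the state first belongs to $\{U=W\}$, and $\alpha=1$ from then on.
\item[(iii)] Against this strategy, the time $U(z)$ is attained by a scenario with $\beta=\ub$ on $[0,\theta)$ and $\beta=\ob$ on $[\theta,\infty)$, for some $\theta\ge0$.
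\end{enumerate}
\end{thm}

The strategy in (ii) needs no measurement of $\beta$. The function $W$ is given by two trajectories with constant rates (Lemma \ref{lem:W}). Thus \eqref{eq:formula} reduces the game to ordinary differential equations and one scalar minimization. For $\ub=\ob$, we recover the optimality of a single switch proved in \cite{BBSG,HIP}.

For an unknown recovery rate, even the bang-bang property can fail.

\begin{thm}\label{thm:gamma}
Fix $\ub=\ob$, $\ug>1$ and $\mu>0$. For every sufficiently large $\og$, there is a nonempty open set $O\subset\cD$ with the following property. For each $z\in O$, there are times $0<t_1<t_2<U(z)$ such that every strategy that is optimal at $z$ responds to the scenario $\gamma\equiv\og$ with
\[
\alpha=0\ \text{ a.e.\ on }(0,t_1),\qquad 0<\alpha<1\ \text{ a.e.\ on }(t_1,t_2).
\]
In particular, no bang-bang strategy is optimal at any point of $O$.
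\end{thm}

The intermediate rate is given by the feedback \eqref{eq:singular}. It balances two risks: waiting is better if recovery stays fast, and vaccinating is better if recovery is about to slow down. We do not give a full description of optimal strategies when $1<\ug<\og$ and $x>b$.

The Isaacs equation of the game (see \cite{ES}) is
\[
x(\partial_xU)_++\min_{(\beta,\gamma)\in\cR}\{\beta xy\,\partial_xU+(\gamma-\beta x)y\,\partial_yU\}=1.
\]
Its Hamiltonian is in general neither convex nor concave, so the maximum principle alone does not determine the solution. The proof of Theorem \ref{thm:beta} rests on two further facts. A Wronskian identity shows that $W$ has no corners (Lemmas \ref{lem:wronskian} and \ref{lem:W}). A scaling argument shows that, from states where the worst rate under full vaccination is $\ob$, an optimal wait must last longer than $\ob/\ub-1$ (Lemma \ref{lem:scaling}). This gives the inequality needed at the corners of \eqref{eq:formula}.

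\subsection*{Organization of the paper.}
Section \ref{sec:general} describes the worst scenarios for full vaccination and proves Theorem \ref{thm:general}. Theorems \ref{thm:beta} and \ref{thm:gamma} are proved in Sections \ref{sec:beta} and \ref{sec:gamma}, which are independent of each other.

\section{Properties of $W$, $\oU$ and $\uU$}\label{sec:general}

\subsection{Flow of \eqref{eq:sir}}
Along every trajectory, $S$ and $S+I$ decrease. Also $I(t)\to0$, since $I$ is Lipschitz and integrable. The system is affine in $(\alpha,\beta,\gamma)$. Hence, by the Arzel\`a--Ascoli theorem and uniqueness, the trajectory depends continuously on $(z,\alpha,\nu)$, locally uniformly in time. We put
\[
\sigma:=\inf\{t\ge0:S(t)\le b\}.
\]
On $[0,\sigma)$, the function $I$ increases and $\dot S\le-\ub by$. Thus $\sigma$ is bounded uniformly in $(\alpha,\nu)$.

For a $C^1$ function $F$, we use the logarithmic gradient $\nabla F:=(x\partial_xF,y\partial_yF)$. If $\nabla F=(p,q)$ and $\phi:=xq-yp$, then $\frac{d}{dt}\{t+F(z(t))\}=L_F$ a.e., where
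\begin{equation}\label{eq:L}
L_F:=1+\beta\phi-\alpha p-\gamma q=1-p(\alpha+\beta y)+q(\beta x-\gamma).
\end{equation}
In the variables $(\log S,\log I)$, the adjoint system of \eqref{eq:sir} is
\begin{equation}\label{eq:adjoint}
\dot p=-\beta Sq,\qquad \dot q=\beta Ip.
\end{equation}
For a solution of \eqref{eq:adjoint}, the function $\phi=Sq-Ip$ satisfies
\begin{equation}\label{eq:phi}
\dot\phi=-\alpha\phi+(\gamma-\alpha)Ip.
\end{equation}

Let $\nu^+:=(\ob,\ug)$ and $E(x,y):=\ob(x+y)-\ug\log x+\log y$. Along any trajectory,
\begin{equation}\label{eq:E}
\dot E=(\beta S-\gamma)-\alpha(\ob S-\ug)-(\ob\gamma-\beta\ug)I.
\end{equation}
If $\alpha\equiv1$, then $E$ is nonincreasing, and it is constant if also $\nu\equiv\nu^+$. The function $E$ increases in $y$, and as a function of $x$ it has its minimum at $a$. Define the open set
\[
\Omega:=\cD\cup\{x>a,\ E>E_0\},\qquad E_0:=E(a,\mu).
\]
Then $E>E_0$ on $\Omega$, and $\Omega$ contains $\{x\ge a,\ E>E_0\}$. A trajectory with $\alpha\equiv1$ cannot enter $\Omega$ from outside.

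The trajectory from $z\in\Omega$ with $\alpha\equiv1$ and $\nu\equiv\nu^+$ leaves $\Omega$ by crossing $\{y=\mu\}$ transversally at a point with $x<a$. We denote the time of this crossing by $w(z)$. The function $w$ is smooth in $\Omega$, up to the segment $(0,a)\times\{\mu\}$, and $0<w\le W$ in $\Omega$.

For $\alpha\equiv1$, we have $S(t)\le xe^{-t}$, and therefore
\begin{equation}\label{eq:decay}
\log I(t)\le\log y+\ob x-\ug t.
\end{equation}
We need a better estimate for large outbreaks.

\begin{lem}\label{lem:large}
There are $c,C>0$, depending only on $\cR$, with the following property. If $\alpha\equiv1$, $z\in\cD$, $y\ge1$ and $n:=x+y$, then
\[
S+I\ge cn\quad\text{and}\quad \frac SI\le C\frac ny e^{-cnt}\qquad\text{for }0\le t\le1.
\]
Moreover, $W(z)\le C+\ug^{-1}\log(n/\mu)$.
\end{lem}
\begin{proof}
The first two bounds follow from $\frac{d}{dt}\log(S+I)\ge-\max\{1,\og\}$ and $\frac{d}{dt}\log(S/I)=\gamma-1-\beta(S+I)$. They give $S(1)\le Cn^2e^{-cn}$, which is bounded in $n$. Now apply \eqref{eq:decay} from time $1$, with $I(1)\le n$.
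\end{proof}

\subsection{Worst scenarios for full vaccination}

\begin{prop}\label{prop:worst}
The function $W$ is continuous in $\Omega$, and the supremum defining it is attained. Fix $z\in\Omega$ and a maximizing scenario, and put $T=W(z)$. Then $S(T)<a$. Let $(p,q)$ solve \eqref{eq:adjoint} with $p(T)=0$ and $q(T)=(\ug-\ob S(T))^{-1}$.
\begin{enumerate}
\item[(i)] There are $0\le\theta_1\le\theta_2<T$ such that $q$ is negative on $[0,\theta_1)$ and positive on $(\theta_1,T]$, and $\phi$ is negative on $[0,\theta_2)$ and positive on $(\theta_2,T]$. Up to a null set, the scenario is
\[
(\ub,\og)\text{ on }[0,\theta_1),\qquad(\ub,\ug)\text{ on }[\theta_1,\theta_2),\qquad\nu^+\text{ on }[\theta_2,T].
\]
With these values of the rates, we have on $[0,T]$
\begin{equation}\label{eq:H}
1+\beta\phi-p-\gamma q=0,\quad\text{that is,}\quad p(1+\beta I)=1+q(\beta S-\gamma).
\end{equation}
\item[(ii)] If $q(0)\le0$, then $\phi(0)<0$. If $p(0)\le0$, then $q(0)<0$ and $x>b$.
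\item[(iii)] If $\theta_2>0$, then $\ug>1$ and $E(z)\ge E_1:=E((\ug-1)/\ob,\mu)>E_0$.
\item[(iv)] Near $z$, there is a smooth function $F\le W$ with $F(z)=W(z)$ and $\nabla F(z)=(p(0),q(0))$.
\end{enumerate}
\end{prop}
\begin{proof}
By \eqref{eq:decay} and the compactness of $\cN$, the supremum is attained and $W$ is upper semicontinuous. Lower semicontinuity will follow from (iv).

We have $I(T)=\mu$, and no scenario gives $I(T)>\mu$. Hence our scenario maximizes $\log I(T)$ at the fixed time $T$. We apply the maximum principle \cite{PBGM} to this autonomous problem with free endpoint. For the solution of \eqref{eq:adjoint} with terminal value $(0,1)$, it says that the scenario maximizes $\beta\phi-p-\gamma q$ over $\cR$ at a.e.\ time, and that the maximum is constant on $[0,T]$. This constant is $\ob S(T)-\ug$.

If $S(T)>a$, then continuing with $\nu^+$ makes $I$ exceed $\mu$ after $T$, which is impossible. Suppose that $S(T)=a$, so that the constant is zero. At a zero of $q$ we would have $p=0$, which cannot happen for a nontrivial solution of \eqref{eq:adjoint}. So $q>0$ and $p\ge0$ on $[0,T]$, and $\max_\beta\beta\phi=p+\ug q>0$. Thus the scenario is $\nu^+$ and $E(z)=E_0$, contrary to $z\in\Omega$. Therefore $S(T)<a$. With the normalization in the statement, \eqref{eq:H} holds at each time for every maximizing pair $(\beta,\gamma)$.

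At a zero of $q$, \eqref{eq:H} gives $p>0$, so $q$ is strictly increasing nearby. Hence $q$ has at most one zero. Call it $\theta_1$, and put $\theta_1=0$ if there is none. By \eqref{eq:adjoint}, $p>0$ on $[\theta_1,T)$. Wherever $q\le0$, we have $\phi<0$. Indeed, this follows from $\phi=Sq-Ip$ if $p>0$, and from $\beta\phi=p+\gamma q-1$ if $p\le0$. On $[\theta_1,T]$, \eqref{eq:phi} gives
\[
\frac{d}{dt}(e^t\phi)=(\ug-1)e^tIp,\qquad\phi(T)>0.
\]
If $\ug\le1$, then $\phi>0$ on $[\theta_1,T]$, so $q$ has no zero and we take $\theta_2=\theta_1=0$. If $\ug>1$, then $\phi$ has at most one zero. Call it $\theta_2$, and put $\theta_2=0$ if there is none. This proves (i) and the first part of (ii).

If $p(0)\le0$, then $\theta_1>0$ and $q(0)<0$. By \eqref{eq:H}, $q(0)(\ub x-\og)\le-1$, so $x>b$.

Suppose that $\theta_2>0$. Then $\ug>1$, and $p+q\le p+\ug q=1$ at $\theta_2$. Since $\dot p+\dot q=-\beta\phi\le0$ afterwards, we get $q(T)\le1$, that is, $S(T)\le(\ug-1)/\ob$. Hence $E(z)\ge E(z(T))\ge E_1$.

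For (iv), extend the scenario by $\nu^+$ after $T$ and keep it fixed. The crossing of $\{y=\mu\}$ at $T$ is transversal, so the crossing time is a smooth function $F\le W$ of the initial point. Its variation is $q(T)$ times the variation of $\log I(T)$. Therefore $\nabla F(z)=(p(0),q(0))$.
\end{proof}

\begin{rem}\label{rem:w}
On any interval $[t_0,T)$ on which the scenario is $\nu^+$, we have $(p,q)=\nabla w(z(t))$. Moreover, the proposition applies with $\cR$ replaced by $\{\nu^+\}$. This leaves $\Omega$ unchanged, and it replaces $W$ by $w$ and $b$ by $a$. Thus the sign properties in (i) and (ii) also hold for $\nabla w$.
\end{rem}

\subsection{Optimality of full vaccination}

\begin{prop}\label{prop:full}
Let $z\in\cD$. If $x\le b$ or $\ug\le1$, then $\uU(z)\ge W(z)$.
\end{prop}
\begin{proof}
Fix a strategy $A$ and $\eps>0$. Choose $E'\in(E_0,E(z))$, with $E'<E_1$ if $\ug>1$. Consider the scenarios defined on an interval $[0,\ell)$, $0\le\ell\le\infty$, for which the trajectory generated by $A$ satisfies, for all $t<\ell$,
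\begin{equation}\label{eq:good}
z(t)\in\Omega,\qquad W(z(t))\ge W(z)-(1+\eps)t,\qquad E(z(t))\ge E'\ \text{ if }S(t)\ge a.
\end{equation}
This makes sense because $A$ does not anticipate. Order these scenarios by extension. Every chain has a countable cofinal subchain, whose union is an upper bound. So there is a maximal element. It has $\ell<\infty$, because $I\to0$ while $I$ is bounded away from zero as long as $z(t)\in\Omega$.

Suppose that $z(\ell)\in\Omega$. Then \eqref{eq:good} holds at $t=\ell$. Apply Proposition \ref{prop:worst} at $z(\ell)$, and continue our scenario with the constant pair $\nu_0$ with which the maximizer starts. Parts (ii) and (iii), together with our assumption, give $p(0)>0$. For the function $F$ in (iv) and the pair $\nu_0$, we obtain from \eqref{eq:H} that $L_F=(1-\alpha)p(0)\ge0$ at $z(\ell)$, for all $\alpha\in[0,1]$. Hence $L_F\ge-\eps$ nearby, and the first two conditions in \eqref{eq:good} persist for a short time.

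The third condition persists as well. If $\theta_2=0$, then $\nu_0=\nu^+$, and $\dot E=(1-\alpha)(\ob S-\ug)\ge0$ while $S\ge a$. If $\theta_2>0$, then $E(z(\ell))\ge E_1>E'$. This contradicts maximality.

Thus $z(\ell)\notin\Omega$, and the third condition forces $S(\ell)<a$. It follows that $I>\mu$ just before $\ell$ and $I(\ell)=\mu$. Also
\[
W(z(t))\le\frac{\log(I(t)/\mu)}{\ug-\ob S(t)}\to0\qquad\text{as }t\uparrow\ell.
\]
Any extension of the scenario therefore gives $\uT\ge\ell\ge W(z)/(1+\eps)$.
\end{proof}

If a scenario is fixed up to a time $t$, then a strategy $A$ induces a strategy for the game starting at $z(t)$. Hence, along any trajectory generated by $A$,
\begin{equation}\label{eq:dpp}
\sup_{\nu\in\cN}\uT(z,A[\nu],\nu)\ge t+\uU(z(t))\qquad\text{whenever }z(t)\in\cD.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Part (ii) follows from Proposition \ref{prop:full} and $\uU\le\oU\le W$.

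For (i), let $A$ be a strategy, and let $A'$ agree with $A$ before $\sigma$ and equal $1$ afterwards. We have $z(\sigma)\in\cD$. By \eqref{eq:dpp} and Proposition \ref{prop:full},
\[
\sup_\nu\uT(z,A[\nu],\nu)\ge\sup_\nu\{\sigma+W(z(\sigma))\}\ge\sup_\nu\oT(z,A'[\nu],\nu).
\]
Consequently,
\begin{equation}\label{eq:U}
\oU(z)=\uU(z)=\inf_A\sup_\nu\{\sigma+W(z(\sigma))\}.
\end{equation}
On bounded time intervals, $\dot S$ is bounded above by a negative constant, locally uniformly in $z$. By Gronwall's inequality, $(\sigma,z(\sigma))$ is therefore locally Lipschitz in $z$, uniformly in $(\alpha,\nu)$. Since $W$ is continuous, so is $U$.

The strategies form a closed subset of the compact product space $\cA^{\cN}$. The map $A\mapsto\sup_\nu\uT(z,A[\nu],\nu)$ is a supremum of lower semicontinuous functions, so it attains its minimum.

For (iii), choose $\delta\in(0,1)$ with $1+\ub\delta<\ug$. For large $x$, let $y<\delta$ be such that the trajectory from $z=(x,y)$ with $\alpha\equiv1$ and $\nu\equiv(\ub,\og)$ passes through $(b,\delta)$. This trajectory conserves $\ub(S+I)-\og\log S+\log I$, so $\log(1/y)\le\ub x$ for large $x$. Let $\mu<y$. Following this trajectory to $(b,\delta)$ and then using $\nu^+$, we get
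\[
W(z)\ge\frac{\log(x/b)}{1+\ub\delta}+\frac1{\ug}\log\frac\delta\mu.
\]
Now consider the strategy that waits until $I=1$ and then uses $\alpha=1$. While $\alpha=0$ and $S\ge2b$, we have $\dot I\ge\beta SI/2=-\dot S/2$. Thus, for large $x$, we have $S\ge x-2$ during the wait, and the wait lasts at most $2x/(x-2)\le3$. By Lemma \ref{lem:large},
\[
U(z)\le C+\frac1{\ug}\log\frac{x+1}\mu,
\]
with $C$ independent of $x$ and $\mu$. If $x$ is fixed large enough, then $U(z)<W(z)$ for all $\mu<y$.
\end{proof}

\section{A single switch for an unknown transmission rate}\label{sec:beta}
In this section, $\ug=\og=\gamma$ and $\kappa:=\ob-\ub$. If $\gamma\le1$, then $U=W=w$ and $\partial_xw>0$ by Section \ref{sec:general}, and Theorem \ref{thm:beta} follows. We assume from now on that $\gamma>1$.

\subsection{The switching curve of the transmission rate}
Let $\psi:=xq-yp$, where $(p,q)=\nabla w$, and put
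\[
\Omega_+:=\{z\in\Omega:\psi(z)>0\},\qquad\Gamma:=\{z\in\Omega:\psi(z)=0\}.
\]
By Remark \ref{rem:w}, we have $p,q>0$ on $\Omega_+\cup\Gamma$. Also, a trajectory with $\alpha\equiv1$ and $\beta\equiv\ob$ that starts in this set lies in $\Omega_+$ at all later times until it leaves $\Omega$.

Along these trajectories, $\dot E=0$ and $\dot w=-1$. Since $\partial_xE\ne0$ on $(0,a)\times\{\mu\}$, the pair $(E,w)$ is a smooth coordinate system on $\Omega$, up to the segment $\{w=0\}$.

\begin{lem}\label{lem:wronskian}
In the coordinates $(E,w)$, we have $\psi_w<0$ and $\psi_E<0$ on $\Gamma$.
\end{lem}
\begin{proof}
Let a dot denote $-\partial_w$, which is the derivative along the trajectories above. By \eqref{eq:adjoint} and \eqref{eq:phi},
\begin{equation}\label{eq:ppsi}
\dot x=-(1+\ob y)x,\qquad\dot p=-\ob(\psi+yp),\qquad\dot\psi=-\psi+(\gamma-1)yp.
\end{equation}
The last equation gives $\psi_w<0$ on $\Gamma$.

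In logarithmic coordinates, the vector $(-q,p)$ annihilates $dw$. By \eqref{eq:H}, the value of $dE$ on it is $-q(\ob x-\gamma)+p(1+\ob y)=1$. This vector is therefore $\partial_E$, and $y_E=yp$. Differentiating \eqref{eq:ppsi} in $E$ gives
\[
\dot p_E=-\ob(\psi_E+yp_E+yp^2),\qquad\dot\psi_E=-\psi_E+(\gamma-1)(yp_E+yp^2).
\]
It follows that
\[
\frac{d}{dt}\,\frac{p\psi_E-\psi p_E}{x}=\frac{yp^2}{x}\left((\gamma-1)p+\ob\psi\right).
\]
The right-hand side is positive on the trajectory from a point of $\Gamma$ to $\{w=0\}$. On $\{w=0\}$, we have $p=0$, hence also $p_E=0$. Therefore $p\psi_E=p\psi_E-\psi p_E<0$ on $\Gamma$.
\end{proof}

In particular, $\Gamma$ is a smooth curve. Consider a $C^1$ path in $\Omega$ that satisfies $\dot E\le0$ and $\dot w<0$ whenever it meets $\Gamma$. By the lemma, it meets $\Gamma$ at most once, and there it crosses transversally into $\Omega_+$. We apply this to two kinds of paths.

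The first is the flow $\Psi_t$ of \eqref{eq:sir} with $\alpha\equiv1$ and $\beta\equiv\ub$, for which $\dot E\le0$ and $\dot w=-1-\kappa\psi$. The second is downward vertical motion, which qualifies because $q>0$ on $\Gamma$. It yields
\begin{equation}\label{eq:down}
(x,y'')\in\Omega_+\ \text{ and }\ \mu<y'\le y''\quad\Longrightarrow\quad(x,y')\in\Omega_+.
\end{equation}

\begin{lem}\label{lem:W}
We have $W=w$ on $\{\psi\ge0\}$. If $\psi(z)<0$, then $\Psi_tz$ meets $\Gamma$ at a unique time $\theta(z)>0$, and
\begin{equation}\label{eq:W}
W(z)=\theta(z)+w(\Psi_{\theta(z)}z).
\end{equation}
Moreover, $W\in C^{1,1}_{\rm loc}(\Omega)$. If we put $\beta^*:=\ob$ on $\Omega_+$ and $\beta^*:=\ub$ elsewhere, then
\begin{equation}\label{eq:LW}
L_W=(1-\alpha)\,x\partial_xW\qquad\text{for }\beta=\beta^*(z).
\end{equation}
\end{lem}
\begin{proof}
Take a maximizer as in Proposition \ref{prop:worst}. If $\theta_2=0$, then $\psi(z)\ge0$ and $W(z)=w(z)$. If $\theta_2>0$, then $\Psi_{\theta_2}z\in\Gamma$ by Remark \ref{rem:w}. By the discussion above, this is the only meeting with $\Gamma$, and $\psi(z)<0$. This proves the two formulas.

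By transversality, $\theta$ and the right-hand side of \eqref{eq:W} are smooth on $\{\psi<0\}$ and extend smoothly across $\Gamma$. The derivative of $t+w(\Psi_tz)$ in $t$ is $-\kappa\psi(\Psi_tz)$. Hence the extension agrees with $w$ to first order on $\Gamma$, and $W\in C^{1,1}_{\rm loc}(\Omega)$. Finally, Proposition \ref{prop:worst}(iv) shows that $\nabla W(z)=(p(0),q(0))$, so \eqref{eq:LW} follows from \eqref{eq:H}.
\end{proof}

\subsection{The effect of waiting}
We put
\[
F_\tau(z):=\tau+W(\Phi_\tau z),\qquad Q:=\{z\in\cD:x\ge b,\ \psi(z)\le0\},\qquad P:=\{z\in\cD:\partial_xW(z)\le0\}.
\]
By Proposition \ref{prop:worst}(ii), points of $P$ have $x>b$ and $\theta_2>0$, hence $\psi<0$. So $P$ lies in the interior of $Q$.

Let $m$ denote $L_W$ evaluated at $\alpha=0$ and $\beta=\ub$. Then $\partial_\tau F_\tau(z)=m(\Phi_\tau z)$, and \eqref{eq:LW} gives
\begin{equation}\label{eq:m}
m=x\partial_xW\qquad\text{on }\{\psi\le0\}.
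\end{equation}

\begin{lem}\label{lem:costate}
Let $z\in\cD$ and $\tau>0$ satisfy $\Phi_\tau z\in\cD$ and $\partial_xW(\Phi_\tau z)=0$. Then $(p,q)=\nabla F_\tau(z)$ and $\phi=xq-yp$ satisfy
\[
1+\ub\phi-\gamma q=0,\qquad p<0,\qquad\phi<0,\qquad p/\phi\ge\ub\tau.
\]
\end{lem}
\begin{proof}
Since $\Phi_\tau z\in P$, we have $r:=\ub S-\gamma>0$ along $\Phi_tz$ for $0\le t\le\tau$. Solve \eqref{eq:adjoint} along this trajectory with terminal value $\nabla W(\Phi_\tau z)$. The initial value of this solution is $\nabla F_\tau(z)$.

By \eqref{eq:adjoint} and \eqref{eq:phi}, the quantity $1+\ub\phi-\gamma q$ is constant, and it vanishes at $\tau$ by \eqref{eq:m}. Thus $qr=\ub Ip-1$, and
\[
\frac{d}{dt}\,\frac pr=\frac{\ub S}{r^2}(\ub Ip-qr)=\frac{\ub S}{r^2}>0.
\]
As $p(\tau)=0$, we get $p<0$ on $[0,\tau)$. Hence $q<0$ and $\ub\phi=\gamma q-1<0$ on $[0,\tau]$. The ratio $\rho:=p/\phi$ is nonnegative, vanishes at $\tau$, and satisfies
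\[
\dot\rho=-\ub(1+I\rho)-\gamma I\rho^2\le-\ub.
\]
So $\rho(0)\ge\ub\tau$.
\end{proof}

The next lemma is the main step. It shows that a short wait can be offset by a suitable constant transmission rate between $\ub$ and $\ob$.

\begin{lem}\label{lem:scaling}
Let $z\in\cD\cap\Omega_+$, and let $\tau>0$ satisfy $\Phi_\tau z\in Q$. Then $m(z)>0$. If moreover $\ub\tau\le\kappa$, then $F_\tau(z)>W(z)$.
\end{lem}
\begin{proof}
Write $\Phi_tz=(S(t),I(t))$. On $[0,\tau]$, we have $S\ge b$, and $I$ increases.

\medskip
\textbf{Step 1}: The behavior of $E$ during the wait.
\medskip

The trajectory from $z$ with $\alpha\equiv1$ and $\beta\equiv\ob$ reaches the abscissa $S(\tau)\ge a$ at a point $(S(\tau),y'')\in\Omega_+$. Since $\Phi_\tau z\notin\Omega_+$, \eqref{eq:down} gives $I(\tau)>y''$. Hence $E(\Phi_\tau z)>E(z)$. By \eqref{eq:E},
\[
\frac{d}{dt}E(\Phi_tz)=\ub S-\gamma-\kappa\gamma I,
\]
which decreases on $[0,\tau]$. It follows that this derivative is positive at $t=0$, and that
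\begin{equation}\label{eq:above}
E(\Phi_tz)\ge E(z)\qquad\text{for }0\le t\le\tau.
\end{equation}
Let $(p,q)=\nabla W(z)=\nabla w(z)$, so that $m(z)=1-\ub yp+q(\ub x-\gamma)$ and $q>0$. Eliminating $p$ by \eqref{eq:H}, we find
\[
(1+\ob y)\,m(z)=1+\kappa y+q(\ub x-\gamma-\kappa\gamma y)>0.
\]

\medskip
\textbf{Step 2}: Rescaling onto the level set of $z$.
\medskip

Assume that $\ub\tau\le\kappa$. Define $B(t)$ and $\zeta(t)$ by
\[
\dot B=-B\,\frac{\ub S-\gamma-\gamma(B-\ub)I}{B(S+I)-\gamma+1},\qquad B(0)=\ob,\qquad\zeta(t):=\frac{B(t)}{\ob}\,\Phi_tz.
\]
The equation for $B$ says exactly that
\[
E(\zeta)=B(S+I)-(\gamma-1)\log(B/\ob)-\gamma\log S+\log I
\]
is constant in $t$.

As long as $B\ge\ub$ and $t\le\tau$, the denominator is at least $1$. Also $B(\ub S-\gamma)\le\ub(BS-\gamma)$, which gives
\begin{equation}\label{eq:B}
\dot B>-\ub.
\end{equation}
The function $\lambda\mapsto E(\lambda\Phi_tz)$ is strictly increasing for $\lambda\ge\ub/\ob$, so \eqref{eq:above} gives $B\le\ob$. Since $\ob-\ub\tau\ge\ub$, we conclude that $B$ exists on $[0,\tau]$ with values in $[\ub,\ob]$. The abscissa of $\zeta(t)$ is at least $(\ub/\ob)b=a$, and $E(\zeta(t))=E(z)>E_0$. Hence $\zeta(t)\in\Omega$.

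\medskip
\textbf{Step 3}: Comparison of the times.
\medskip

Along a level set of $E$, we have $dw=(1+\ob y)^{-1}d\log x$. By \eqref{eq:B},
\[
\frac{d}{dt}w(\zeta(t))=\frac{\dot B/B-\ub I}{1+BI}>-\frac{\ub}{B}\ge-1.
\]
Thus $\tau+w(\zeta(\tau))>w(z)=W(z)$.

Consider the trajectory from $\Phi_\tau z$ with $\alpha\equiv1$ and the admissible constant rate $\beta\equiv B(\tau)$. Multiplied by $B(\tau)/\ob$, it becomes the trajectory from $\zeta(\tau)$ with $\alpha\equiv1$ and $\beta\equiv\ob$. At time $w(\zeta(\tau))$, its infectious population is therefore $\mu\ob/B(\tau)\ge\mu$. So $W(\Phi_\tau z)\ge w(\zeta(\tau))$, which completes the proof.
\end{proof}

\subsection{Solution of the game}

\begin{proof}[Proof of Theorem \ref{thm:beta}]
Call $\tau\ge0$ \emph{admissible} for $z\in\cD$ if $\tau=0$ or $\Phi_\tau z\in Q$. The admissible times form a compact set. Let $V(z)$ be the minimum of $F_\tau(z)$ over this set. Then $V\le W$, with equality for $x\le b$. We show that $U=V$.

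\medskip
\textbf{Step 1}: The minimizers and the regularity of $V$.
\medskip

Let $\tau$ be a minimizer. If $\partial_xW(\Phi_\tau z)<0$, then $\Phi_\tau z$ is interior to $Q$, and by \eqref{eq:m} a slightly larger time is better. Hence $\partial_xW(\Phi_\tau z)\ge0$.

Suppose that $\tau>0$ and $\partial_xW(\Phi_\tau z)>0$. Then $t\mapsto F_t(z)$ attains its minimum over $[0,\tau]$ at some $t_0<\tau$, and $F_{t_0}(z)<V(z)$. So $t_0$ is not admissible, which means that $t_0>0$ and $\Phi_{t_0}z\in\Omega_+$. Lemma \ref{lem:scaling} gives $m(\Phi_{t_0}z)>0$, which is impossible at an interior minimum.

Thus $\partial_xW(\Phi_\tau z)=0$ for every positive minimizer. Since $P\subset Q$, the function $V$ is the right-hand side of \eqref{eq:formula}.

Fix $z_0\in\cD$. Let $\Theta$ be the union of $\{0\}$ and a small compact neighborhood in $[0,\infty)$ of the compact set $\{\tau\ge0:\Phi_\tau z_0\in P\}$. Recall that $P$ is closed in $\cD$ and lies in the interior of $Q$. Hence, for $z$ near $z_0$, every $\tau\in\Theta$ is admissible and every minimizer belongs to $\Theta$. So
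\begin{equation}\label{eq:local}
V=\min_{\tau\in\Theta}F_\tau\qquad\text{near }z_0.
\end{equation}
The functions $F_\tau$, $\tau\in\Theta$, are uniformly $C^{1,1}$ near $z_0$. Therefore $V$ is locally Lipschitz and locally semiconcave.

\medskip
\textbf{Step 2}: The upper bound.
\medskip

Use $\alpha=0$ until the first time $\tau^*$ at which $V(z(t))=W(z(t))$, and $\alpha=1$ afterwards. This is a strategy, and $\tau^*\le\sigma$. Fix a scenario and a time $t<\tau^*$. Let $\tau$ be a minimizer at $z(t)$, which is necessarily positive. Then $V\le F_\tau$ near $z(t)$, with equality at $z(t)$. By Lemma \ref{lem:costate}, at $z(t)$ we have
\[
L_{F_\tau}=(\beta-\ub)\phi\le0\qquad\text{for }\alpha=0\text{ and all }\beta\in[\ub,\ob].
\]
So the continuous function $t+V(z(t))$ has a nonpositive upper right Dini derivative everywhere on $[0,\tau^*)$. It is therefore nonincreasing, and
\[
\oT\le\tau^*+W(z(\tau^*))=\tau^*+V(z(\tau^*))\le V(z).
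\]

Now suppose that $\beta=\ub$ on $[0,\tau^*)$. With $t$ and $\tau$ as above, $t+V(z(t))=F_{t+\tau}(z)\ge V(z)$. Hence $\tau^*+W(z(\tau^*))=V(z)$. If we continue with a maximizer for $W(z(\tau^*))$, extended by $\ob$, we obtain a scenario of the form (iii) with $\uT=\oT=V(z)$.

\medskip
\textbf{Step 3}: An inequality at the corners of $V$.
\medskip

We claim that for each $z\in\cD$ and $\alpha\in\{0,1\}$, there is $\beta\in[\ub,\ob]$ such that
\begin{equation}\label{eq:corner}
L_{F_\tau}\ge0\ \text{ at }z,\quad\text{for all minimizers }\tau\text{ at }z.
\end{equation}
If $0$ is the only minimizer, take $\beta=\beta^*(z)$ and use \eqref{eq:LW} and Step 1. Assume now that there is a positive minimizer.

For $\alpha=0$, take $\beta=\ub$. Then $L_{F_\tau}=0$ for positive minimizers, by Lemma \ref{lem:costate}. If $0$ is also a minimizer, then $L_{F_0}=m(z)\ge0$. This follows from Lemma \ref{lem:scaling} if $z\in\Omega_+$, and from \eqref{eq:m} and Step 1 otherwise.

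For $\alpha=1$, take $\beta=\beta^*(z)$. Then $L_{F_0}=0$. For a positive minimizer, in the notation of Lemma \ref{lem:costate},
\[
L_{F_\tau}=-p+(\beta^*-\ub)\phi\ge|\phi|\left(\ub\tau-(\beta^*-\ub)\right).
\]
This is positive if $z\notin\Omega_+$. If $z\in\Omega_+$, then $F_\tau(z)\le W(z)$ and Lemma \ref{lem:scaling} force $\ub\tau>\kappa$, so it is positive again. This proves \eqref{eq:corner}.

For $\xi=(p,q)$ and $\phi=xq-yp$, define
\[
H(z,\xi):=1+\max_{\beta\in[\ub,\ob]}\beta\phi-p_+-\gamma q.
\]
This is both the $\min_\alpha\max_\beta$ and the $\max_\beta\min_\alpha$ of \eqref{eq:L}, and the minimum is attained at some $\alpha\in\{0,1\}$. Since \eqref{eq:L} is affine in $\xi$, \eqref{eq:corner} shows that $H(z,\cdot)\ge0$ on the convex hull of $\{\nabla F_\tau(z):\tau\text{ is a minimizer at }z\}$.

\medskip
\textbf{Step 4}: The lower bound.
\medskip

Let $V_\eps$ be the standard mollification of $V$. Where $V$ is differentiable, its gradient is that of $F_\tau$ for any minimizer $\tau$. By \eqref{eq:local}, limits of minimizers are minimizers. Hence, if $z_k\to z_0\in\cD$ and $\eps_k\to0$, then all limit points of $\nabla V_{\eps_k}(z_k)$ lie in the convex hull of Step 3 at $z_0$.

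Fix $z\in\cD$ with $x>b$, a strategy $A$, and $\eta>0$. Up to time $\sigma$, all trajectories from $z$ stay in the compact set $[b,x]\times[y,x+y]\subset\cD$. By the preceding paragraph, we can fix $\eps$ so that
\[
|V_\eps-V|\le\eta\quad\text{and}\quad H(\cdot,\nabla V_\eps)\ge-\eta
\]
on this set.

We construct a scenario inductively on the intervals $[kh,(k+1)h)$. On each of them, we use a constant $\beta$ that attains the maximum in $H(z(kh),\nabla V_\eps(z(kh)))$. This is possible because $A$ does not anticipate. If $h$ is small, then $L_{V_\eps}\ge-2\eta$ a.e.\ on $[0,\sigma]$, whatever the control is. Since $V=W$ on $\{x=b\}$, we get
\[
\sigma+W(z(\sigma))\ge V(z)-2\eta(1+\sigma).
\]
As $\sigma$ is bounded and $\eta$ is arbitrary, \eqref{eq:U} gives $U(z)\ge V(z)$. For $x\le b$, we already know that $U=W=V$. Together with Steps 1 and 2 and Lemma \ref{lem:W}, this proves the theorem.
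\end{proof}

\section{Partial vaccination for an unknown recovery rate}\label{sec:gamma}
In this section, $\ub=\ob$. After multiplying $S$, $I$ and $\mu$ by this constant, we may assume that it equals $1$. We write $g:=\ug>1$ and $G:=\og>g$, so that $a=g$ and $b=G$. Neither $w$ nor $\Omega$ depends on $G$. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $g$ and $\mu$.

For a costate as in Proposition \ref{prop:worst} or Remark \ref{rem:w}, \eqref{eq:adjoint} and \eqref{eq:H} give
\begin{equation}\label{eq:q}
\frac{d}{dt}\,\frac{q}{1+I}=\frac{I}{(1+I)^2}.
\end{equation}

\subsection{Monotonicity of $w$ and $W$}

\begin{lem}\label{lem:K}
There is $K>\max\{1,\mu\}$, depending only on $g$ and $\mu$, such that
\[
\partial_xw>0,\qquad\partial_yw>0,\qquad U\ge w\qquad\text{on }\{y\ge K\}.
\]
Moreover, $w(x,y)\to\infty$ as $x\to\infty$ for each $y\ge K$.
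\end{lem}
\begin{proof}
Follow the trajectory with $\alpha\equiv1$ and $\gamma\equiv g$. Let $(p,q)=\nabla w(z(t))$, $T=w(z)$, $n=x+y$ and $t_0=n^{-1/2}$. For large $y$, Lemma \ref{lem:large} with $\cR$ replaced by $\{\nu^+\}$ gives
\[
S(t_0)\le Cn^2e^{-c\sqrt n}<\frac g2,\qquad I(t_0)\ge cn>\mu,
\]
and
\[
\int_0^{t_0}\frac{dt}{I}=\int_0^{t_0}\frac{1+S/I}{S+I}\,dt\le\frac Cn\left(t_0+\frac1y\right).
\]
Since $\dot I\ge-gI$, we get $w(z)\ge g^{-1}\log(cn/\mu)$, which proves the last assertion.

After $t_0$, we have $\dot I\le-(g-S(t_0))I$. Also $q(T)\ge1/g$. Integrating \eqref{eq:q}, we obtain
\begin{align*}
\frac{q(0)}{1+y}&\ge\frac1{g(1+\mu)}-\frac1{g-S(t_0)}\left(\frac1{1+\mu}-\frac1{1+n}\right)-\int_0^{t_0}\frac{dt}I\\
&\ge\frac1{g(1+n)}-Cn^2e^{-c\sqrt n}-\frac Cn\left(\frac1{\sqrt n}+\frac1y\right).
\end{align*}
As $n\ge y$, this is positive for $y\ge K$ if $K$ is large. By Remark \ref{rem:w}, we have $\partial_xw>0$ wherever $\partial_yw>0$ or $x\le g$.

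Now take $\gamma\equiv g$, any control, and $y\ge K$. Then $I\ge K$ as long as $S>g$. Hence $L_w=(1-\alpha)x\partial_xw\ge0$ until $I$ reaches $\mu$, at which time $w$ tends to zero. So $\uT\ge w(z)$, and $U\ge w$.
\end{proof}

By \eqref{eq:L} and \eqref{eq:H}, with $(p,q)=\nabla w$,
\begin{equation}\label{eq:Lw}
L_w=(1-\alpha)p-(\gamma-g)q.
\end{equation}
In particular, $t+w(z(t))$ is nonincreasing as long as $\alpha=1$ and $I\ge K$.

\begin{lem}\label{lem:mono}
\begin{enumerate}
\item[(i)] If $x>G$, $y\ge K$ and $W(z)>w(z)$, then $W(z)\le\sigma+W(z(\sigma))$ for the trajectory with $\alpha\equiv1$ and $\gamma\equiv G$.
\item[(ii)] If $K\le y\le y'$, then $W(G,y')\le\max\{W(G,y),w(G,y')\}$.
\item[(iii)] If $x>2G$, $y\ge2K+1$ and $W(z)>w(z)$, then $W(x',y)<W(z)$ for all $x'>x$ close to $x$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $y\ge K$ and $W(z)>w(z)$, and apply Proposition \ref{prop:worst}. Then $\theta_1>0$ and $q(0)<0$. The scenario is $\nu^+$ after $\theta_1$, so $\partial_yw(z(\theta_1))=0$. Lemma \ref{lem:K} gives $I(\theta_1)<K$. Thus $\theta_1>\sigma$, which proves (i).

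By Proposition \ref{prop:worst}(iv), the value of $W$ increases strictly when we move slightly down from such a point. So the maximum of $W(G,\cdot)$ on $[y,y']$ is attained at $y$ or at a point where $W=w$. Since $\partial_yw>0$, this proves (ii).

Under the assumptions of (iii), we have $|S-G|\le x-G$ on $[0,\theta_1]$, so $|\dot I|\le(x-G)I$ there. By \eqref{eq:q},
\[
-\frac{(x-G)q(0)}{1+y}\ge\int_0^{\theta_1}\frac{|\dot I|}{(1+I)^2}\,dt>\frac1{1+K}-\frac1{1+y}\ge\frac1{1+y}.
\]
Now \eqref{eq:H} gives $p(0)<0$. Hence $W$ increases strictly when we move slightly to the left of $z$. The same is true at every point of $[x,x']\times\{y\}$ if $x'$ is close to $x$. The maximum of $W$ on this segment is therefore attained only at $z$.
\end{proof}

\subsection{A representation formula for $U$}
For $x>G$, $y\ge K$ and $\alpha\in\cA$, we define
\[
J(z,\alpha):=\max\Big\{\max_{0\le t\le\sigma}\{t+w(z(t))\},\ \sigma+W(z(\sigma))\Big\},
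\]
where the trajectory is taken with $\gamma\equiv G$. We write $A[G]$ for the response of a strategy to this scenario.

\begin{prop}\label{prop:J}
For $x>G$ and $y\ge K$, we have $U(z)=\min_{\alpha\in\cA}J(z,\alpha)$. If $A$ is optimal at $z$, then $A[G]$ attains this minimum.
\end{prop}
\begin{proof}
If $A$ is optimal, then $J(z,A[G])\le U(z)$ by \eqref{eq:dpp}, Lemma \ref{lem:K} and Theorem \ref{thm:general}(ii). It remains to show that $U(z)\le J(z,\alpha)$ for every $\alpha$. Since $J(z,\cdot)$ is weak$^*$ continuous, we may assume that $\alpha$ is smooth.

Along the trajectory of $\alpha$ with $\gamma\equiv G$, write the time, the infectious population and the control as Lipschitz functions $\vartheta(S)$, $Y(S)$ and $\alpha_0(S)$ of $S\in[G,x]$. For $\eps>0$, use the feedback
\[
\widetilde\alpha:=\alpha_0(S)+(1-\alpha_0(S))\min\{1,(I-Y(S))_+/\eps\}
\]
until $S=G$, and full vaccination afterwards. The feedback is Lipschitz, so this defines a strategy.

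Fix any scenario. In the variable $s=-\log S$, the resulting trajectory satisfies
\[
\frac{d\log I}{ds}=\frac{S-\gamma}{I+\widetilde\alpha},\qquad\frac{dt}{ds}=\frac1{I+\widetilde\alpha}.
\]
Wherever $I<Y(S)$, we have $\widetilde\alpha=\alpha_0$, and the first derivative is at least $(S-G)/(Y+\alpha_0)=d\log Y/ds$. Hence $I\ge Y(S)$ until $S=G$. Since $\widetilde\alpha\ge\alpha_0$, the second equation then gives $t\le\vartheta(S)$.

At times when $I\le Y(S)+\eps$, it follows that $t+w(z(t))\le J(z,\alpha)+C_z\eps$, where $C_z$ is a local Lipschitz constant of $w$. On intervals where $I>Y(S)+\eps$, we have $\widetilde\alpha=1$, so $t+w(z(t))$ is nonincreasing. The bound therefore holds until $S=G$. At that time, Lemma \ref{lem:mono}(ii) yields
\[
t+W(G,I)\le\max\{\vartheta(G)+W(G,Y(G)),\ t+w(G,I)\}\le J(z,\alpha)+C_z\eps.
\]
Thus $U(z)\le J(z,\alpha)+C_z\eps$, and we let $\eps\to0$.
\end{proof}

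By concatenating controls, we obtain for every trajectory with $\gamma\equiv G$ and every $t_0<\sigma$
\begin{equation}\label{eq:concat}
U(z)\le\max\Big\{\max_{0\le t\le t_0}\{t+w(z(t))\},\ t_0+U(z(t_0))\Big\}.
\end{equation}
Before $\sigma$, such a trajectory is a graph $S=X(I)$, and it reaches the height $\eta$ at the time
\begin{equation}\label{eq:clock}
t(\eta)=\int_y^\eta\frac{dI}{I\,(X(I)-G)}.
\end{equation}
So a graph lying further to the right is traversed faster.

\begin{lem}\label{lem:decrease}
If $x>2G$, $y\ge2K+1$ and $U(z)>w(z)$, then $U(x',y)<U(z)$ for all $x'>x$ close to $x$.
\end{lem}
\begin{proof}
Let $A$ be optimal at $z$, let $\alpha=A[G]$, and put $z'=(x',y)$. If $\alpha=1$ a.e.\ on $[0,\sigma]$, then $W(z)\le J(z,\alpha)=U(z)$ by Lemma \ref{lem:mono}(i). Lemma \ref{lem:mono}(iii) then gives $U(z')\le W(z')<W(z)=U(z)$.

Otherwise, let $\mathcal E(x,y):=x+y-G\log x+\log y$. This function increases in $x$ for $x>G$, and $\dot{\mathcal E}=(1-\alpha)(S-G)$ when $\gamma\equiv G$. For $x'$ close to $x$, we therefore have
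\[
\mathcal E(z)<\mathcal E(z')<\mathcal E(z(\sigma)),\qquad w(z')<U(z).
\]
Let $t_0\in(0,\sigma)$ be the first time with $\mathcal E(z(t_0))=\mathcal E(z')$. The trajectory from $z'$ with full vaccination and $\gamma\equiv G$ conserves $\mathcal E$. It lies strictly to the right of $z(\cdot)$ at all heights in $[y,I(t_0))$, and it passes through $z(t_0)$. By \eqref{eq:clock}, it gets there at a time $t_0'<t_0$. Using \eqref{eq:concat}, \eqref{eq:Lw} and \eqref{eq:dpp}, we conclude that
\[
U(z')\le\max\{w(z'),\ t_0'+U(z(t_0))\}<U(z).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:point}
Let $y_*:=2K+1$ and $x_0:=(1+y_*)G$. If $G$ is large enough, then there is $z_*=(x_*,y_*)$ with $x_*>x_0$ such that
\[
w(z_*)=U(z_*)=\min_{x\ge x_0}U(x,y_*).
\]
\end{lem}
\begin{proof}
By Lemma \ref{lem:K} and the continuity of $U$, the minimum is attained at some $x_*\ge x_0$. By Lemma \ref{lem:decrease}, we have $U=w$ there. It is thus enough to show that $U(x_0,y_*)>w(x_0,y_*)$ for large $G$. Lemma \ref{lem:large}, with $\cR$ replaced by $\{\nu^+\}$, gives
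\[
w(x_0,y_*)\le\frac{\log G}{g}+C.
\]

By Proposition \ref{prop:J}, $U(x_0,y_*)\ge W(G,\eta)$ for some $\eta\in[y_*,x_0+y_*]$. Fix $\delta\in(0,1)$ with $1+\delta<g$, and fix $x_1>g$ with $(x_1,\delta)\in\Omega$. Both are independent of $G$. We bound $W(G,\eta)$ from below with a scenario in three stages.

First, use $\gamma=G$ until $I=\delta$. Let $x_2<G$ be the value of $S$ at that time. Since $\mathcal E$ is conserved,
\[
G\log(G/x_2)=G+\eta-x_2-\delta+\log(\eta/\delta)\le CG.
\]
So $x_2\ge cG>x_1$ for large $G$. Next, use $\gamma(t)=S(t)\in[g,G]$ until $S=x_1$. This keeps $I=\delta$ and takes the time $\log(x_2/x_1)/(1+\delta)$. Finally, use $\gamma=g$. As $(x_1,\delta)\in\Omega$, the population $I$ exceeds $\mu$ during this last stage. Hence
\[
U(x_0,y_*)\ge\frac{\log G}{1+\delta}-C,
\]
which exceeds $w(x_0,y_*)$ for large $G$.
\end{proof}

\subsection{The singular arc}

\begin{proof}[Proof of Theorem \ref{thm:gamma}]
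Fix $G$ and $z_*$ as in Lemma \ref{lem:point}. All trajectories in this proof are taken with $\gamma\equiv G$, and constants may now depend on $G$ and $z_*$. With $(p,q)=\nabla w$, define the smooth feedback
\begin{equation}\label{eq:singular}
\alpha_s:=1-(G-g)\frac qp
\end{equation}
near $z_*$. By \eqref{eq:Lw}, we have $L_w=p(\alpha_s-\alpha)$. At $z_*$, we have $q>0$ and
\[
p(1+y_*)=1+q(x_*-g)>q(1+y_*)(G-g).
\]
Hence $0<\alpha_s<1$ on a small closed rectangle $R\subset\{x>x_0,\ y>K\}$ centered at $z_*$.

\medskip
\textbf{Step 1}: The open set $O$.
\medskip

For small $0<t_1<t_2$, let $\widehat z$ be the trajectory with $\alpha=0$ on $(0,t_1)$, $\alpha=\alpha_s(\widehat z)$ on $(t_1,t_2)$, and $\widehat z(t_2)=z_*$. The two vector fields involved are linearly independent at $z_*$, because $\alpha_s\ne0$ and $\dot I\ne0$ there. By the inverse function theorem, the initial points $z=\widehat z(0)$ fill a nonempty open set $O$. We take the times so small that every trajectory from $O$ stays in $R$ until it reaches the height $y_*$.

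Fix $z\in O$ and put $M:=t_2+w(z_*)=t_2+U(z_*)$. The function $t+w(\widehat z(t))$ increases on $[0,t_1]$ and equals $M$ on $[t_1,t_2]$. By \eqref{eq:concat}, we get $U(z)\le M$.

\medskip
\textbf{Step 2}: An optimal trajectory does not pass to the right of $\widehat z$.
\medskip

Let $A$ be optimal at $z$. For heights $\eta\in[y,y_*]$, let $X(\eta)$ and $t(\eta)$ describe the trajectory of $A[G]$ as in \eqref{eq:clock}. Let $\widehat X(\eta)$ and $\widehat t(\eta)$ describe $\widehat z$ in the same way. By Lemma \ref{lem:K} and \eqref{eq:dpp},
\begin{equation}\label{eq:constraint}
t(\eta)+w(X(\eta),\eta)\le t(\eta)+U(X(\eta),\eta)\le U(z)\le M.
\end{equation}
The graph satisfies $X'=-X(\eta+\alpha)/(\eta(X-G))$. Since $\alpha\ge0$, the comparison principle for scalar equations gives $X\le\widehat X$ up to the height of $\widehat z(t_1)$.

Above that height, we have $\widehat t(\eta)+w(\widehat X(\eta),\eta)=M$. So \eqref{eq:constraint} and \eqref{eq:clock} yield
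\[
w(X(\eta),\eta)-w(\widehat X(\eta),\eta)\le\widehat t(\eta)-t(\eta)\le C\int_y^\eta(X-\widehat X)_+\,dI.
\]
As $\partial_xw$ has a positive lower bound on $R$, Gronwall's inequality shows that $X\le\widehat X$ on all of $[y,y_*]$.

\medskip
\textbf{Step 3}: The two trajectories coincide.
\medskip

Since $X(y_*)>x_0$, Lemma \ref{lem:point} gives $U(X(y_*),y_*)\ge U(z_*)$. Then \eqref{eq:constraint} at $\eta=y_*$ gives $t(y_*)\le t_2=\widehat t(y_*)$. In view of \eqref{eq:clock} and $X\le\widehat X$, this forces $X=\widehat X$.

Thus the trajectory of $A[G]$ is $\widehat z$ on $[0,t_2]$. It follows that $A[G]=0$ a.e.\ on $(0,t_1)$ and $A[G]=\alpha_s(\widehat z)\in(0,1)$ a.e.\ on $(t_1,t_2)$. Finally, \eqref{eq:constraint} shows that $U(z)=M>t_2$.
\end{proof}

\end{document}
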